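# Sizes of decision tables for short clauses: a threshold between three and four

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $k$, every conjunction of clauses of length at most $k$ over $n$ attributes has a decision tree of size $O(c^n)$ for some $c<2$. We determine when this gain over the truth table survives if the questions must be asked in one order, as in a decision table. The order may be chosen optimally for the formula.

Our main result is that the gain can always be kept if and only if $k\le 3$. The same threshold holds for ordered binary decision diagrams (OBDDs) and for ordered resolution, the proof system of the Davis–Putnam procedure. For $k=3$, size $7^{n/3}$ suffices up to a polynomial factor. For $k=4$ and infinitely many $n$, some formulas need size $2^{n-O(n^{7/8})}$ in every order, although they have trees of polynomial size (quasi-polynomial in the case of resolution).

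We also show that a table needs $\Theta(k)$ passes over the attributes to guarantee an exponential gain, whereas two passes suffice for every fixed $k$ if sharing is allowed.

## 1 Introduction

Knowledge is often given as a collection of short rules. Suppose a carrier accepts a shipping plan unless a hazardous parcel goes by air, or an urgent parcel does not. These two rules give the following decision table.

| by air? | yes | yes | no | no |
|---|---|---|---|---|
| hazardous? | yes | no | – | – |
| urgent? | – | – | yes | no |
| **accept?** | **no** | **yes** | **no** | **yes** |

The questions are asked from top to bottom, and a dash marks one that is skipped. Skipping reduces the eight columns of the truth table to four. If every rule forbids one combination of at most $k$ answers, the rules form a $k$-CNF. Does every $k$-CNF have a decision table that is exponentially smaller than its truth table?

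For decision trees, where the order of the questions may depend on the answers, this is well known. Branching on clauses gives size $O(c^n)$ with $c<2$ depending on $k$ [15], and the switching lemma gives $2^{(1-\Omega(1/k))n}$ (see [14]). Adapting the order might seem inessential here, since the satisfiability algorithm of Paturi, Pudlák and Zane [16] obtains a similar gain while going through the attributes in a random order. We prove that it is essential exactly from $k=4$ on.

Zantema and Bodlaender [20] identified decision tables with ordered decision trees. They gave a tree of linear size on $n$ attributes and proved a lower bound of about $2^{n/4}$ for its tables. For OBDDs [7], bounds $2^{\Omega(n)}$ are known already for 2-CNFs [6]; see [9] for random 2-CNFs. Bounds $2^{n-o(n)}$ are known for read-once branching programs [1]. These include decision trees, so the functions involved cannot be $k$-CNFs for fixed $k$.

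For resolution the situation is similar. Ordered resolution can be exponentially weaker than general resolution [5], and even than tree-like resolution [12]. The strongest lower bounds for $k$-CNFs that we know of have the form $2^{(1-\varepsilon_k)n}$, where $\varepsilon_k\to0$ as $k\to\infty$. They hold for tree-like resolution [17], for regular and hence ordered resolution [2], and for an extension of regular resolution [4]. In a system containing tree-like resolution, $\varepsilon_k$ must be positive for every $k$. We show that for ordered resolution it can be taken to be $o(1)$ already at $k=4$.

Section 3 gives the upper bounds. Section 4 gives the lower bounds and combines both into the main result, Theorem 12. It also treats backtracking with a static order and unit propagation, for $k=5$. Section 5 considers several passes. The hard formulas for OBDDs are explicit; the others are obtained by random choice.

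Defeating all orders by letting extra attributes select the roles of the others is an established idea, used for indirect storage access functions (see [19]) and for OBDD proofs [13, 18]. Our task is to do this with four literals per clause while losing only $o(n)$ attributes.

## 2 Basic definitions and properties

Let $A$ be a set of $n$ binary attributes. An *instance* is a map $A\to\{0,1\}$. A *decision tree* tests an attribute in each internal node and has leaves labelled 0 or 1. Its size $\#T$ is its number of internal nodes.

**Definition 1** A *decision table* is a decision tree whose labels increase along every path, with respect to some total order $<$ on $A$. An *OBDD* is a rooted dag with the same property.

An *$r$-pass list* is a concatenation of $r$ enumerations of $A$, not necessarily equal. An *$r$-pass table* is a decision tree in which the labels of every path form a subsequence of one fixed $r$-pass list.

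Fixing the values of some attributes does not increase the size of an OBDD, and keeps its order.

We use the normal form $N(f,<)$ from [20]. It is a leaf if $f$ is constant. Otherwise it tests the smallest attribute on which $f$ depends, and continues with the normal forms of the two restrictions.

A *clause* is a disjunction of literals on distinct attributes. A *$k$-CNF* is a conjunction of clauses of length at most $k$. In our constructions repeated literals are merged, and clauses containing complementary literals are dropped. Clauses are *disjoint* if they share no attribute.

**Definition 2** A *resolution refutation* of a CNF $F$ is a dag of clauses whose root is the empty clause and whose sinks are clauses of $F$. Every other node $C\vee D$ has two successors $C\vee p$ and $D\vee\neg p$, where the *pivot* $p$ does not occur in $C\vee D$. The size is the number of nodes. The refutation is *ordered* if the pivots increase along every path from the root, with respect to some total order.

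The Davis–Putnam procedure [8] eliminates the attributes one at a time by resolution. On an unsatisfiable formula the clauses it generates contain an ordered refutation, however the elimination order is chosen.

A *search tree* for $F$ is a tree of tests, with no attribute tested twice on a path, such that the answers leading to any leaf falsify a clause of $F$. The following standard lemma turns it into a tree-like refutation.

**Lemma 3** *Let $T$ be a tree of tests with no attribute tested twice on a path. Suppose that for each leaf we have a resolution derivation of a clause falsified by the answers leading to it. Then at most $\#T$ further steps give a refutation. Along any path, the pivots of these steps form a subsequence of a path of $T$.*

**Proof:** Work upwards. At a node testing $p$, if the clause of one child does not contain $p$, keep that clause. Otherwise resolve the two clauses on $p$. The result is falsified by the answers leading to the node, so at the root it is empty. □

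We also need Hoeffding's inequality for sampling without replacement [10]. If $L\subseteq X$ and $|L|\ge\theta|X|$, then a uniformly random injection $R\to X$ maps fewer than $\theta|R|/2$ elements into $L$ with probability at most $\exp(-\theta^2|R|/2)$.

## 3 Clauses of length three give small tables

Write $\gamma_k=(2^k-1)^{1/k}$. These numbers increase with $k$ and are less than 2. We will use the familiar device of a maximal family of disjoint clauses (see for instance [11]). It helps here because for clauses of length two the order does not matter.

**Lemma 4** *Let $f$ be given by a 2-CNF on $n$ attributes. For every order $<$, the table $N(f,<)$ has at most $\gamma_2^{\,n}$ leaves labelled 1.*

**Proof:** Call an attribute *free* if it takes both values among the satisfying instances. We prove the bound $\gamma_2^{\,e}$, where $e$ is the number of free attributes, by induction on $n$. It is clear for constant $f$. Otherwise let $p$ be the label of the root.

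If $p$ is not free, one subtree is the leaf 0, and the induction hypothesis applies to the other.

Let $p$ be free. Then some clause contains $p$ and another free attribute $p'$. If not, every clause containing $p$ would have a second literal that is true in all satisfying instances, and $f$ would not depend on $p$. One value of $p$ therefore determines $p'$. The two restrictions have at most $e-1$ and $e-2$ free attributes, and $\gamma_2^{\,e-1}+\gamma_2^{\,e-2}\le\gamma_2^{\,e}$ since $\gamma_2=\sqrt3$. □

**Theorem 5** *For $k\ge3$, every $k$-CNF on $n$ attributes has a $(k-2)$-pass table of size at most $n\gamma_k^{\,n}$. In particular every 3-CNF has a decision table of size at most $n7^{n/3}$.*

*Every unsatisfiable 3-CNF has an ordered refutation of size $n^{O(1)}7^{n/3}$.*

**Proof:** We first show by induction on $k\ge2$ that, for every order, $k-1$ passes in that order suffice for a tree with at most $\gamma_k^{\,n}$ leaves labelled 1 and no repeated test on a path. The case $k=2$ is Lemma 4.

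For $k\ge 3$ take a maximal family of disjoint clauses of length exactly $k$. Say it has $a$ members, and let $B$ be the set of their $ka$ attributes. Test $B$ in the first pass, stopping when a member of the family is falsified. Exactly $\gamma_k^{\,ka}$ assignments to $B$ survive. By maximality each leaves a $(k-1)$-CNF on $n-ka$ attributes. So the number of leaves labelled 1 is at most $\gamma_k^{\,ka}\gamma_{k-1}^{\,n-ka}\le\gamma_k^{\,n}$.

Now choose an order in which $B$ comes first. The first two passes then merge into one. Replace every subtree without a leaf 1 by the leaf 0. Every internal node now lies on a path to a leaf 1, which gives the size bound.

For an unsatisfiable 3-CNF use the same order. The tree testing $B$ has $O(n7^{n/3})$ nodes, and each leaf either falsifies a clause or leaves an unsatisfiable 2-CNF. On a 2-CNF the Davis–Putnam procedure produces only clauses of length at most two, so it gives a polynomial-size refutation in any prescribed order. Restoring the falsified literals on $B$ turns this refutation into a derivation of a clause falsified at the leaf. Lemma 3 completes the ordered refutation. □

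## 4 Clauses of length four are hard

The lower bounds rest on the following idea. Among $o(n)$ attributes there can be many more than $n$ pairs. So two attributes near the end of the order can point at almost any earlier one, and almost all earlier answers must be remembered. One further literal selects where the pointing attributes are found.

Let $q$ be a large prime. Take attributes $z_1,\dots,z_{q+3}$ and disjoint blocks $V_1,\dots,V_{q+3}$ of $q^3$ further attributes each, so that $n=q^4+O(q^3)$. Identify each block with the affine space $\mathbb F_q^3$, which has $q^4+q^3+q^2$ lines. For each $a$, assign to the lines $\ell$ of $V_a$ distinct attributes $x_{a,\ell}$ from the other blocks. Let $F$ consist of the clauses

- $\neg z_a\vee\neg z_b$, for $a\ne b$;
- $\neg z_a\vee\neg u\vee\neg v\vee\neg w$, for distinct $u,v,w\in V_a$;
- $\neg z_a\vee\neg u\vee\neg v\vee\neg x_{a,\ell}$, for distinct $u,v\in V_a$, where $\ell$ is the line through $u$ and $v$.

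All literals are negative, so $F$ is also a Horn formula.

**Theorem 6** *The 4-CNF $F$ has a decision tree of size $O(n^{5/2})$. Every OBDD for $F$, and hence every decision table for $F$, has size at least $2^{n-O(n^{7/8})}$.*

**Proof:** The tree tests the $z$'s, rejecting at a second 1 and accepting if all are 0. If only $z_a$ is 1, it tests $V_a$ and rejects at a third 1. If it finds exactly two ones, one more test decides; with fewer it accepts. The size is $O(q\cdot(q^3)^3)=O(n^{5/2})$.

Consider any order, and put $h=\lceil q^{5/2}\rceil$. Let $L$ be the shortest final segment of the order that contains $h$ attributes of a single block, say $V_a$. Put $S=L\cap V_a$. In total $L$ contains at most $(q+3)h=O(q^{7/2})$ block attributes.

For a uniformly random line $\ell$ let $J=|\ell\cap S|$. Its mean is $\mu=h/q^2\ge\sqrt q$. Any two points lie on exactly one line, so

$$E[J(J-1)]=q(q-1)\frac{h(h-1)}{q^3(q^3-1)}\le\mu^2 .$$

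Hence the variance of $J$ is at most $\mu$, and Chebyshev's inequality gives $\Pr[J\le1]=O(q^{-1/2})$. It follows that the set

$$X'=\{x_{a,\ell} : |\ell\cap S|\ge2\}\setminus L$$

has $q^4-O(q^{7/2})=n-O(n^{7/8})$ elements. All of them precede all of $S$.

Set $z_a=1$, and set all other attributes outside $X'\cup S$ to 0. Suppose two assignments to $X'$ differ at $x_{a,\ell}$. Set two points of $\ell\cap S$ to 1 and the rest of $S$ to 0. Then $F$ takes the value $\neg x_{a,\ell}$, so the two assignments leave different functions of $S$. Thus the $2^{|X'|}$ assignments lead to distinct nodes of the restricted OBDD, at most two of which are constants. □

For resolution we need an unsatisfiable formula, so the clauses must also force a pointer to exist. This takes auxiliary attributes, and an order that puts them first would reveal the pointer. We therefore move the auxiliary attributes to the end of the order as well. Two lemmas prepare for this.

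Let $q$ be a large integer and let $m$ be $q^8$ or $q^9$. Take disjoint sets $X,Y,Z$ with

$$|X|=m,\qquad |Y|\le5m/q^4,\qquad |Z|=5m/q .$$

**Lemma 7** *There are injections $\varphi_z:Y\times\{1,\dots,q^3\}\times\{0,1\}\to X$, for $z\in Z$, with the following property. For every $L\subseteq X$ of size $m/q$ there is a $z$ such that every $y\in Y$ has an index $e$ with $\varphi_z(y,e,0)\in L$ and $\varphi_z(y,e,1)\in L$.*

**Proof:** Choose the injections uniformly and independently. Fix $L$, $z$ and $y$, and expose the $q^3$ pairs for $y$ one after another. Since $2q^3\le|L|/2$, each pair falls inside $L$ with conditional probability at least $1/(4q^2)$. So none does with probability at most $\exp(-q/4)$.

Hence $z$ fails for $L$ with probability at most $|Y|\exp(-q/4)\le\exp(-q/5)$. All $z$ fail with probability at most $\exp(-m)$, and there are at most $2^m$ sets $L$. □

For attributes $v_1,\dots,v_t$, let $\mathrm{Or}(v_1,\dots,v_t)$ be the 3-CNF

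$$h_0\wedge\neg h_t\wedge\bigwedge_{i=1}^t(\neg h_{i-1}\vee v_i\vee h_i)$$

with fresh attributes $h_0,\dots,h_t$. For each $i$ it has a satisfying assignment in which $v_i$ is the only true $v$. Binary search on the $h$'s finds a falsified clause or a true $v_i$ in $O(\log t)$ tests.

Let $\Psi$ be a CNF on $X\cup Y$. We define a CNF $G(\Psi)$ in which $Y$ no longer occurs. Think of $\varphi_z(y,e,b)=1$ as the statement $y=b$. Using new attributes $d_{y,e}$, the clauses are:

(a) those of $\mathrm{Or}(Z)$, and of $\mathrm{Or}(d_{y,1},\dots,d_{y,q^3})$ for every $y$;

(b) $\neg z\vee\neg d_{y,e}\vee\varphi_z(y,e,0)\vee\varphi_z(y,e,1)$, for all $z,y,e$;

(c) $\neg z\vee C'$, for every $z$ and every $C'$ obtained from a clause of $\Psi$ by replacing each literal $y$ by some $\neg\varphi_z(y,e,0)$ and each literal $\neg y$ by some $\neg\varphi_z(y,e,1)$. Literals on $X$ are kept.

If $\Psi$ is a $k$-CNF with $k\ge3$, then $G(\Psi)$ is a $(k+1)$-CNF. It has $n=m+O(m/q)$ attributes.

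**Lemma 8**

1. *If $\Psi$ has a search tree of depth $O(\log m)$, then $G(\Psi)$ has one of depth $O(\log^2m)$.*
2. *Let $L\subseteq X$ have size $m/q$. There are a set $X'\subseteq X\setminus L$ of size $m-O(m/q)$, an assignment $\rho$ to all attributes of $G(\Psi)$ outside $X'\cup L$, and for each assignment $\tau$ to $Y$ an assignment $\hat\tau$ to $L$, with the following property. For any assignment $\xi$ to $X'$, every clause of $G(\Psi)$ falsified by $\rho\cup\xi\cup\hat\tau$ is of type (c), and comes from a clause of $\Psi$ whose $Y$-literals are all false under $\tau$.*

**Proof:** For the first part, find a true $z$ or a falsified clause of type (a). Then simulate the tree for $\Psi$, reusing values already known. To test $y$, find a true $d_{y,e}$ in the same way, and test $\varphi_z(y,e,0)$ and $\varphi_z(y,e,1)$. If both are 0, a clause of type (b) is falsified. Otherwise continue with an answer $b$ for which $\varphi_z(y,e,b)=1$. At a leaf of the simulated tree a clause of type (c) is falsified.

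For the second part take $z$ and indices $e(y)$ from Lemma 7. Let $P$ be the image of $\varphi_z$, which has at most $10m/q$ elements, and put $X'=X\setminus(L\cup P)$. Let $\rho$ satisfy the clauses (a) with only $z$ true in $Z$, and only the $d_{y,e(y)}$ true among the $d$'s. Let $\rho$ be 0 on $P\setminus L$. Let $\hat\tau$ be 1 exactly on the attributes $\varphi_z(y,e(y),\tau(y))$.

All clauses (a) and (b) are now satisfied. A falsified clause of type (c) must belong to $z$. Since $\varphi_z(y,e,b)=1$ implies $\tau(y)=b$, the $Y$-literals of the original clause are false under $\tau$. □

We apply this with $t=m/q^4$ and with $Y$ the set of the $4t+2$ attributes of

$$\Psi_0=\mathrm{Or}(a_1,\dots,a_t)\wedge\mathrm{Or}(b_1,\dots,b_t).$$

Let $\tau_{ij}$ be a satisfying assignment of $\Psi_0$ in which $a_i$ and $b_j$ are the only true $a$ and $b$.

**Theorem 9** *For infinitely many $n$ there is an unsatisfiable 4-CNF on $n$ attributes that has a tree-like refutation of size $n^{O(\log n)}$, while every ordered refutation has size at least $2^{n-O(n^{7/8})}$.*

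**Proof:** Take $m=q^8$. Then $m=t^2$, and we write $X=\{x_{ij}:1\le i,j\le t\}$. Let $\Psi$ consist of $\Psi_0$ and all clauses

$$\neg a_i\vee\neg b_j\vee x_{ij},\qquad \neg a_i\vee\neg b_j\vee\neg x_{ij}.$$

This 3-CNF has a search tree of depth $O(\log m)$. By Lemmas 8 and 3, the 4-CNF $G=G(\Psi)$ has a tree-like refutation of size $n^{O(\log n)}$.

Take an ordered refutation of $G$. Let $L$ consist of the $m/q$ largest attributes of $X$, and apply Lemma 8. For an assignment $\xi$ to $X'$, walk down from the root, always moving to the successor falsified by $\rho\cup\xi$. Stop at the first node that is a sink or has its pivot in $L$. Its clause $C_\xi$ contains no attribute of $L$ and is falsified by $\rho\cup\xi$.

We claim that $C_\xi$ contains every attribute of $X'$. Suppose $x_{ij}\in X'$ is missing. All pivots in the derivation of $C_\xi$ are larger than $x_{ij}$, so an occurrence of $x_{ij}$ in this derivation could never be removed. Hence $C_\xi$ follows from the clauses of $G$ that do not contain $x_{ij}$. By Lemma 8 the instance $\rho\cup\xi\cup\hat\tau_{ij}$ satisfies all those clauses. It also falsifies $C_\xi$, a contradiction.

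So $C_\xi$ determines $\xi$, and the refutation has at least $2^{|X'|}=2^{n-O(n^{7/8})}$ distinct clauses. □

Backtracking procedures usually assign an attribute out of order when a clause forces its value. With one more literal this does not help either.

**Definition 10** A node of a search tree is *forced* if one of its children is a leaf. The tree is *ordered up to unit propagation* if the labels of its unforced internal nodes increase along every path, with respect to some total order.

**Theorem 11** *For infinitely many $n$ there is an unsatisfiable 5-CNF on $n$ attributes that has a search tree of size $n^{O(\log n)}$, while every search tree ordered up to unit propagation has size at least $2^{n-O(n^{8/9})}$.*

**Proof:** Take $m=q^9$ and divide $X$ into groups of size $q$. There are fewer than $mq=t^2$ pairs of attributes lying within a group. Assign such a pair $\{x_{ij},x'_{ij}\}$ to every $(i,j)$, using each pair at least once. Let $\Psi$ consist of $\Psi_0$ and, for every $(i,j)$, the four clauses formed by $\neg a_i\vee\neg b_j$, a literal on $x_{ij}$ and a literal on $x'_{ij}$. Lemma 8 gives the small search tree for $G(\Psi)$.

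Take a search tree that is ordered up to unit propagation. Define $L$, $X'$ and $\rho$ as in the previous proof. Fix an assignment $\xi$ to $X'$ and write $s_{ij}=\rho\cup\xi\cup\hat\tau_{ij}$. Call $(i,j)$ *open* at a node if $x_{ij}$ and $x'_{ij}$ lie in $X'$ and have not been tested above that node. If both lie in $X'$, every clause falsified by $s_{ij}$ contains both. This gives, for every $\xi$:

($*$) If $s_{ij}$ reaches a node where $(i,j)$ is open, then neither that node nor the next node on its path is a leaf.

We construct a path that is followed by $s_{ij}$ for all $(i,j)$ still open. Suppose some pair is open at the current node. If the label is outside $L$, all these instances give the same answer. If the node is forced, they do so by ($*$).

The remaining case, an unforced node with its label in $L$, is impossible. To see this, take an open $(i,j)$ and follow $s_{ij}$ further. Before reaching a leaf it meets a first test of $x_{ij}$ or $x'_{ij}$. That attribute is smaller than all of $L$, so this test is a forced node. Apply ($*$) there, once for $\xi$ and once for $\xi$ with the tested attribute flipped. It shows that neither child is a leaf, a contradiction.

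The path therefore continues, agreeing with $\xi$ on $X'$, until no pair is open. At that node every group has at most one untested attribute of $X'$. So at most $2^{m/q}$ assignments $\xi$ end at the same node, and the tree has at least $2^{|X'|-m/q}$ nodes. □

Theorems 5, 6 and 9 together give the main result.

**Theorem 12** *For every fixed $k$ the following are equivalent.*

1. *$k\le3$.*
2. *For some $c<2$, every $k$-CNF on $n$ attributes has a decision table of size $O(c^n)$.*
3. *For some $c<2$, every $k$-CNF on $n$ attributes has an OBDD of size $O(c^n)$.*
4. *For some $c<2$, every unsatisfiable $k$-CNF on $n$ attributes has an ordered refutation of size $O(c^n)$.*

**Proof:** Since $7^{1/3}<2$, Theorem 5 shows that (1) implies the other three statements. For $k\ge4$, Theorem 6 refutes (2) and (3), and Theorem 9 refutes (4). □

## 5 Comparing numbers of passes

By Theorem 5 a second pass restores the exponential gain for $k=4$. We now show that no fixed number of passes does so for all $k$. In each pass, late attributes will select the place of the attributes that matter in the next pass. This costs two literals per pass.

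Fix $r\ge1$ and let $q$ be a large integer. Put $M_a=q^{3^{a-1}}$ and $m=M_{r+1}$. Take disjoint sets $X$ and $Z$ of $m$ and $q^2$ attributes. For $1\le a\le r$ let $\Sigma_a$ be a set of size $M_a^2$, and put

$$I_a=\Sigma_a\times\dots\times\Sigma_r,\qquad S_1=Z,\qquad S_{a+1}=\Sigma_a\times\Sigma_a .$$

Then $|I_a|=m/M_a\ge q^2$ and $|S_a||I_a|\ge qm$ for $a\le r$, and $|S_{r+1}|\ge qm$. Put $\theta=q^{-1/(3r+3)}$ and $\delta_a=2(\theta/4)^a$. Call a subset of $I_a$ *dense* if it has at least $\delta_a|I_a|$ elements.

**Lemma 13** *There are maps $u_a,v_a:S_a\times I_a\to X$, for $1\le a\le r$, and $w:S_{r+1}\to X$ with the following properties. For each $a$ and $\sigma\in S_a$, the $2|I_a|$ attributes $u_a(\sigma,i),v_a(\sigma,i)$ are distinct. For every $L\subseteq X$ with $|L|\ge\theta m$:*

1. *There is a $z\in Z$ for which $\{i:u_1(z,i)\in L\}$ and $\{i:v_1(z,i)\in L\}$ are dense.*
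2. *If $a<r$ and $R,C\subseteq I_a$ are dense, there is a $\sigma=(\alpha,\beta)\in S_{a+1}$ for which*
$$\{i:(\alpha,i)\in R,\ u_{a+1}(\sigma,i)\in L\}\quad\text{and}\quad\{i:(\beta,i)\in C,\ v_{a+1}(\sigma,i)\in L\}$$
*are dense in $I_{a+1}$.*
3. *If $R,C\subseteq I_r$ are dense, then $w(\alpha,\beta)\in L$ for some $(\alpha,\beta)\in R\times C$.*

**Proof:** For each $a$ and $\sigma$ choose the attributes by a uniformly random injection, and choose the values of $w$ uniformly, all independently. Put $\delta=\delta_r/2$ and note that $\theta^2\delta^3q\to\infty$.

For (2), fix $L,R,C$. For at least a fraction $\delta_a/2$ of the $\alpha$, the fibre $\{i:(\alpha,i)\in R\}$ has density at least $\delta_a/2$. The same holds for $C$. So there are at least $\delta^2|S_{a+1}|$ pairs $\sigma$ for which both fibres are that large.

Such a pair succeeds if a fraction $\theta/2$ of each fibre is mapped into $L$. By Hoeffding's inequality it fails with probability at most

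$$2\exp(-\theta^2\delta|I_{a+1}|/2)\le\exp(-\theta^2\delta|I_{a+1}|/4).$$

All these pairs fail with probability at most $\exp(-\theta^2\delta^3qm/4)$.

In the same way (1) fails for a given $L$ with probability at most $\exp(-\theta^2qm/4)$. Property (3) fails for given $L,R,C$ with probability at most $\exp(-\theta\delta^2qm)$. There are at most $(r+1)8^m$ events in total, so with positive probability none occurs. □

For $z\in Z$ and $\alpha,\beta\in I_1$ write $\sigma_1=z$ and $\sigma_{a+1}=(\alpha_a,\beta_a)$. Write $\alpha_{\ge a}$ for $(\alpha_a,\dots,\alpha_r)$. Let $F_r$ consist of all clauses

$$\neg z\ \vee\ \bigvee_{a=1}^r\bigl(\neg u_a(\sigma_a,\alpha_{\ge a})\vee\neg v_a(\sigma_a,\beta_{\ge a})\bigr)\ \vee\ \neg w(\sigma_{r+1}).$$

This is a $(2r+2)$-CNF on $n=m+q^2=m+o(m)$ attributes.

**Theorem 14** *For fixed $r$, every $r$-pass table for $F_r$ has size at least $2^{n-o(n)}$.*

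**Proof:** Let $T$ be such a table. Give each internal node the first position in the $r$-pass list that carries its label and follows the position of its parent. Put $h=\lceil\theta m\rceil$.

For every assignment $\xi$ to $X$ we walk down $T$ according to an instance $s$. During the walk we change $s$ only on untested attributes.

Put $W_0=X$, and let $L_1$ be the last $h$ attributes of $X$ in the first pass. Lemma 13(1) gives an attribute $\sigma_1^*\in Z$ and dense sets $R_1,C_1$. Let $P$ be the set of all $u_1(\sigma^*_1,i)$ and $v_1(\sigma^*_1,i)$, so $|P|=2m/q\le h$. Initially $s$ is 1 on $\sigma_1^*$, is 0 on the rest of $Z$ and on $P$, and equals $\xi$ elsewhere.

At the start of stage $a$, the set $L_a$ consists of the last $h$ attributes of $W_{a-1}$ in pass $a$. It contains $u_a(\sigma^*_a,i)$ for $i\in R_a$ and $v_a(\sigma^*_a,i)$ for $i\in C_a$. The stage has three steps.

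- Walk until reaching a leaf, or a node whose position is at or beyond that of the first element of $L_a$ in pass $a$. Let $W_a$ be the set of untested attributes of $W_{a-1}\setminus(L_a\cup P)$. If $|W_a|<h$, halt.
- If $a<r$, let $L_{a+1}$ be the last $h$ attributes of $W_a$ in pass $a+1$. Apply Lemma 13(2) to $L_{a+1},R_a,C_a$, obtaining $\sigma^*_{a+1}=(\alpha^*_a,\beta^*_a)$ and dense sets $R_{a+1},C_{a+1}$. If $a=r$, apply Lemma 13(3) to obtain $(\alpha_r^*,\beta_r^*)\in R_r\times C_r$ with $x=w(\alpha^*_r,\beta^*_r)\in W_r$, and let $R_{r+1}$ and $C_{r+1}$ consist of the empty tuple.
- For $i\in R_a$, set $u_a(\sigma^*_a,i)$ to 1 if $i\in\{\alpha_a^*\}\times R_{a+1}$, and to 0 otherwise. Treat $v_a$ on $C_a$ likewise, using $\{\beta_a^*\}\times C_{a+1}$.

All of $W_a$ precedes $L_a$ in pass $a$, so no attribute of $W_a$ is tested in the rest of that pass. By induction, $L_a$ is still untested when stage $a$ changes values in it. The sets $L_a$ are disjoint, and they avoid $P$ for $a\ge 2$, so later stages do not undo these changes.

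Suppose the walk never halts. Then $x$ is not tested on the path of the final instance $s$. Consider a clause with index $(z,\alpha,\beta)$. It is satisfied by a zero in $Z\cup P$ unless

$$z=\sigma_1^*,\qquad \alpha\in\{\alpha_1^*\}\times R_2,\qquad \beta\in\{\beta_1^*\}\times C_2 .$$

In that case its attributes $u_2$ and $v_2$ were set in stage 2, and the argument repeats. We conclude that every clause except the one with index $(\sigma^*_1,\alpha^*,\beta^*)$ is satisfied by a zero in $Z\cup P\cup L_1\cup\dots\cup L_r$. In the exceptional clause all literals other than $\neg x$ are false. Flipping $x$ therefore changes the value of $F_r$ without changing the leaf, a contradiction.

So the walk halts, in some stage $a$. Every attribute of $X$ outside $W_a\cup P\cup L_1\cup\dots\cup L_a$ has then been tested, with the answer given by $\xi$. Associate with the final node the assignment to $X$ that follows its answers and is 0 elsewhere. This differs from $\xi$ in at most $(r+2)h=o(m)$ places. Hence each node serves only $2^{o(m)}$ of the $2^m$ assignments $\xi$. □

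By Theorems 5 and 14, for $k\ge3$ the least number of passes that guarantees size $O(c^n)$ with $c<2$ lies between $\lfloor k/2\rfloor$ and $k-2$.

In Theorem 12 sharing made no difference. With two passes it does. A *2-OBDD* [3] is a decision dag in which the labels of every path form a subsequence of one enumeration of $A$ written twice.

**Theorem 15** *For every $k$ there is a $c<2$ such that every $k$-CNF on $n$ attributes has a 2-OBDD of size $O(c^n)$, in every prescribed order.*

**Proof:** We describe a procedure that reads the instance twice. Its memory states at the $2n$ moments are the nodes of the dag. By adding dummy attributes we may assume $n=kb$. Write the attributes, in their order, as $k$ consecutive rows of length $b$, with entries $x_{j,i}$.

In the first pass, store the first $k-1$ rows. On reading $x_{k,i}$, replace each stored $x_{j,i}$ by $x_{j,i}\oplus x_{k,i}$. At most $n-b$ bits are kept at any moment. In the second pass, reading one entry of a column reveals that whole column. Each of the $k$ rows thus gives a *scan* of the entire instance, column by column.

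Put $\lambda=2^{-k}$, $K=4k/\lambda$ and $d_j=bK^{j-k}/(4k)$. Let $H_1$ be the given formula. Before scan $j$, choose by a fixed rule a maximal family of disjoint non-empty clauses of $H_j$.

If the family has fewer than $d_j$ members, record the values of their attributes during the scan, and substitute them to obtain $H_{j+1}$. Every non-empty clause is satisfied or shortened, so $k$ such scans decide the formula. At most $k(d_1+\dots+d_k)\le b/2$ bits are recorded, giving $O(2^{n-b/2})$ states at each moment.

If the family has at least $d_j$ members, make this scan the last. Store every bit read, and reject as soon as a member of the family is seen to be false. At the end the whole instance is known.

We count the states after $i$ columns of this last scan. First fix the earlier recorded bits, which determine the family. A state is given by the first $i$ columns and by $k-1$ bits for each other column, so there are at most $2^{n-(b-i)}$ candidates. At least $d_j-k(b-i)$ members of the family lie within the first $i$ columns. They are disjoint, and each is satisfied by at most a fraction $1-\lambda\le2^{-\lambda}$ of the candidates. As $\lambda k\le1$, at most

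$$2^{\,n-(b-i)-\lambda(d_j-k(b-i))}\le2^{\,n-\lambda d_j}$$

states survive. The number of earlier recorded bits is at most $2kd_j/K=\lambda d_j/2$. So there are $O(2^{n-\lambda d_j/2})$ states.

For fixed $k$, both $b$ and all $d_j$ are $\Omega(n)$, and the theorem follows. □

## 6 Concluding remarks

For decision tables, OBDDs and ordered resolution, one well-chosen order guarantees an exponential gain over the truth table for clauses of length three, and no such guarantee exists for length four. In particular the Davis–Putnam procedure needs $2^{n-o(n)}$ steps on some 4-CNFs, whatever heuristic chooses its elimination order.

The exponent $7/8$ in Theorem 6 cannot be lowered below $1/4$. There are only $2^{O(h^4)}$ different 4-CNFs on the last $h$ attributes, so every 4-CNF has an OBDD of size $2^{n-\Omega(n^{1/4})}$ in every order. We leave open the best exponent, the exact number of passes for $k\ge5$, and whether Theorem 11 holds for clauses of length four.

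## References

[1] A. E. Andreev, J. L. Baskakov, A. E. F. Clementi and J. D. P. Rolim. Small pseudo-random sets yield hard functions: new tight explicit lower bounds for branching programs. *Proc. ICALP*, 1999.

[2] C. Beck and R. Impagliazzo. Strong ETH holds for regular resolution. *Proc. STOC*, 2013.

[3] B. Bollig, M. Sauerhoff, D. Sieling and I. Wegener. Hierarchy theorems for kOBDDs and kIBDDs. *Theoretical Computer Science* 205, 1998.

[4] I. Bonacina and N. Talebanfard. Strong ETH and resolution via games and the multiplicity of strategies. *Algorithmica* 79, 2017.

[5] M. L. Bonet, J. L. Esteban, N. Galesi and J. Johannsen. On the relative complexity of resolution refinements and cutting planes proof systems. *SIAM Journal on Computing* 30, 2000.

[6] S. Bova and F. Slivovsky. On compiling structured CNFs to OBDDs. *Theory of Computing Systems* 61, 2017.

[7] R. E. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* 35, 1986.

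[8] M. Davis and H. Putnam. A computing procedure for quantification theory. *Journal of the ACM* 7, 1960.

[9] A. de Colnet, A. Laarman and J. H. Lee. The compilability thresholds of 2-CNF to OBDD. arXiv:2603.15463, 2026.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[11] T. Hofmeister, U. Schöning, R. Schuler and O. Watanabe. A probabilistic 3-SAT algorithm further improved. *Proc. STACS*, 2002.

[12] J. Johannsen. Exponential incomparability of tree-like and ordered resolution. Manuscript, 2001.

[13] J. Krajíček. An exponential lower bound for a constraint propagation proof system based on ordered binary decision diagrams. *Journal of Symbolic Logic* 73, 2008.

[14] P. B. Miltersen, J. Radhakrishnan and I. Wegener. On converting CNF to DNF. *Theoretical Computer Science* 347, 2005.

[15] B. Monien and E. Speckenmeyer. Solving satisfiability in less than $2^n$ steps. *Discrete Applied Mathematics* 10, 1985.

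[16] R. Paturi, P. Pudlák and F. Zane. Satisfiability coding lemma. *Proc. FOCS*, 1997.

[17] P. Pudlák and R. Impagliazzo. A lower bound for DLL algorithms for k-SAT. *Proc. SODA*, 2000.

[18] N. Segerlind. On the relative efficiency of resolution-like proofs and ordered binary decision diagram proofs. *Proc. CCC*, 2008.

[19] I. Wegener. *Branching Programs and Binary Decision Diagrams*. SIAM, 2000.

[20] H. Zantema and H. L. Bodlaender. Sizes of decision tables and decision trees. Technical report, Utrecht University, 1999. Journal version: Sizes of ordered decision trees, *International Journal of Foundations of Computer Science* 13, 2002.
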